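# SHORT-TIME MINIMALITY OF EULER FLOWS: LIPSCHITZ EXTREMALS AND THE DINI THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how rough a solution of the incompressible Euler equations can be while its flow still minimizes the action on short time intervals. On a flat torus or a smooth bounded domain of any dimension, we show that a Lipschitz solution is, for short times, the unique minimizer among Brenier's generalized flows. No bound on the Hessian of the pressure is needed. On the two-dimensional torus, all solutions whose initial vorticity has a given concave modulus of continuity share this property if and only if the modulus satisfies Dini's condition. For any other concave modulus, a generic datum in the closure of the smooth ones gives a flow that minimizes among generalized flows on no time interval. For the non-Dini modulus $1/\log(1/r)$, every planar solution nevertheless minimizes for short times against smooth area-preserving perturbations of any size.

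## 1. Introduction

Let $D$ be the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or the closure of a smooth bounded domain in $\mathbb R^d$, with its volume measure normalized to have mass one. Let $u$ solve the Euler equations
$$\partial_tu+u\cdot\nabla u+\nabla p=0,\qquad \operatorname{div}u=0,\qquad u\text{ tangent to }\partial D. \tag{1.1}$$
All our solutions have bounded vorticity, so the flow $\Phi_t$ of $u$ consists of volume-preserving homeomorphisms. We write $\Phi_{s,t}=\Phi_t\circ\Phi_s^{-1}$.

On an interval $I=[t_1,t_2]$ the flow is an extremal of two problems. Arnold's problem [4] is
$$(A)\qquad\text{minimize }\ \mathcal A(\Psi)=\frac12\int_I\int_D|\partial_t\Psi_t(a)|^2\,da\,dt$$
over $\Psi_t=\Xi_t\circ\Phi_t$, where $\Xi$ is any smooth path of volume-preserving diffeomorphisms with $\Xi_{t_1}=\Xi_{t_2}=\mathrm{id}$. If $\Phi$ is smooth, these are all the smooth incompressible motions with its endpoints. Brenier's problem [6] is
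$$(B)\qquad\text{minimize }\ \mathcal A(\Pi)=\frac12\int\!\!\int_I|\dot\gamma(t)|^2\,dt\,d\Pi(\gamma)$$
over *generalized flows*. These are the probability measures $\Pi$ on absolutely continuous paths (*arcs*) $\gamma:I\to D$ such that each $\gamma(t)$ is uniformly distributed and $\gamma(t_2)=\Phi_{t_1,t_2}\gamma(t_1)$ almost surely. A competitor in $(A)$ defines one in $(B)$ with the same action.

We call $\Phi$ a *weak local minimum* of $(A)$ if it minimizes among competitors with $\Xi$ in some $C^1$ neighborhood of the identity. We call it a *strong local minimum* of $(B)$ if, for some $\varepsilon>0$, it minimizes among generalized flows carried by the tube $|\gamma(t)-\Phi_{t_1,t}\gamma(t_1)|<\varepsilon$.

We first recall the known sufficient conditions, for a single particle and for a fluid.

### 1.1. Sufficient conditions for one arc

Consider $J(x)=\int_0^TL(t,x,\dot x)\,dt$ with fixed endpoints. Zeidan showed that the classical theory requires neither a $C^1$ extremal nor continuity in time.

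**THEOREM A** ([25]). *Let $\tilde x$ be a Lipschitz extremal. Suppose that $L$ is measurable in $t$ and $C^2$ in $(x,v)$ near $(\tilde x,\dot{\tilde x})$, with $L$ and its gradient integrable along the arc. Suppose also that the Hessian is bounded along the arc and continuous uniformly in $t$. Then the strengthened Legendre and Jacobi conditions make $\tilde x$ a strict weak local minimum. With the strengthened Weierstrass condition added, it is a strict strong local minimum.*

The proof subtracts a total derivative from $L$, producing an equivalent problem in which minimality is evident.

### 1.2. Sufficient conditions for a fluid

The particle paths of (1.1) are extremals of $L=\frac12|v|^2-p(t,x)$. The Hessian hypothesis of Theorem A thus becomes a bound on $\nabla^2p$. A bound of this kind also underlies the standard criterion for fluids.

**THEOREM B** ([6]). *Let $D$ be a convex domain and $(u,p)$ a classical solution on $[0,T]$. If $\nabla^2p\le\beta\,\mathrm{Id}$ and $\beta T^2<\pi^2$, then $\Phi$ is the unique minimizer of $(B)$.*

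See [7, Theorem 2.3] for an exposition and [8] for a recent use. Ebin and Marsden [10] constructed the exponential map for $H^s$ velocities with $s>1+d/2$. Ambrosio and Figalli [2] characterized the minimizers of $(B)$ through minimality properties of their paths. Shnirelman [22] showed that generalized flows in a cube can be approximated by smooth flows when $d\ge3$, and that this fails when $d=2$. The lack of a geometric theory for planar flows with merely bounded vorticity is pointed out in [9, §1].

Our purpose is to find how much regularity short-time minimality needs. A Lipschitz velocity only gives $\nabla^2p\in BMO$, so Theorems A and B do not apply to it. We keep the method of equivalent problems, but build the verification function from the surrounding extremals. These do not form a Mayer field, and the defect is a circulation that an isoperimetric inequality controls.

In the other direction, we show that as soon as Dini's condition is dropped, arbitrarily small changes of the vorticity can steer the velocity gradient along a particle through a large class of paths. Some of these paths violate Jacobi's condition. Finally, an identity special to loops of area-preserving maps shows that $(A)$ remains well behaved in the plane beyond this threshold.

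## 2. Statement of the main results

For a continuous vector field $P$ on $D$ define
$$\kappa(P)=\sup\Big\{\Big|\oint_\eta P\cdot dx\Big|\Big/\operatorname{length}(\eta)^2\Big\},$$
where $\eta$ ranges over nonconstant closed rectifiable curves in $D$. For Lipschitz $P$ we shall check that
$$\kappa(P)\le\begin{cases}\frac14\operatorname{Lip}P&\text{on a domain},\\[2pt] \frac1{4\pi}\|\nabla P-\nabla P^T\|_\infty&\text{on a convex domain},\\[2pt] \max\{\frac14\operatorname{Lip}P,\ \|P\|_\infty\}&\text{on the torus}.\end{cases}\tag{2.1}$$
Matrices carry the operator norm. Given a flow $\Phi$, put $\Lambda(t)=\operatorname{Lip}(\Phi_t^{-1})$.

The first result concerns the functional $J$ of §1.1, under the following hypotheses $(H)$.

1. $L$ is measurable in $t$ and $C^1$ in $(x,v)\in\mathbb R^d\times\mathbb R^d$, and is periodic in $x$ if $D=\mathbb T^d$. On bounded sets of $(x,v)$, $L_v$ is bounded and $|L|+|L_x|$ is dominated by an integrable function of $t$.
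2. $u(t,x)$ is bounded, measurable in $t$, and $k$-Lipschitz in $x\in D$. Its flow maps $D$ onto $D$.
3. Each arc $t\mapsto\Phi_t(a)$ is an extremal. That is, along it $L_v=P_0(a)+\int_0^tL_x\,ds$ a.e., for some vector $P_0(a)$.
4. For some $\beta>0$, all $(t,x)\in[0,T]\times D$ and all $v$,
$$E(t,x,v):=L(t,x,v)-L(t,x,u)-L_v(t,x,u)\cdot(v-u)\ge\tfrac\beta2|v-u|^2,\qquad u=u(t,x).$$

**THEOREM 1.** *Under $(H)$ the field $P_0$ is continuous. If $\kappa(P_0)<\infty$, every arc $\gamma:[0,T]\to D$ from $a$ to $\Phi_T(a)$ satisfies*
$$J(\gamma)-J(\Phi_\cdot(a))\ge\Big(\frac\beta2-\kappa(P_0)\int_0^T\Lambda^2dt\Big)\int_0^T|\dot\gamma-u(t,\gamma)|^2dt$$
*whenever $J(\gamma)$ is finite.*

**THEOREM 2.** *Let $u\in L^\infty(0,T;W^{1,\infty}(D))$ be a weak solution of (1.1) with initial value $u_0$. If*
$$2\kappa(u_0)\int_0^T\Lambda(t)^2dt<1, \tag{2.2}$$
*then $\Phi$ is the unique minimizer of $(B)$ on $[0,T]$.*

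*On a bounded domain, (2.2) holds when $T\sup_t\operatorname{Lip}u(t)\le3/4$. On the torus it holds for $T$ below a positive bound depending only on $\sup_t\|u(t)\|_{W^{1,\infty}}$.*

For the remaining results $D=\mathbb T^2$, velocities have mean zero, and $\omega=\partial_1u_2-\partial_2u_1$. By Yudovich's theorem [24], each bounded $\omega_0$ of mean zero generates a unique global solution with bounded vorticity.

A *modulus* is a continuous, increasing, concave function $m$ on $[0,\infty)$ that vanishes only at $0$. Let $\mathcal C^m$ be the space of mean-zero functions with
$$\|\omega\|_m=\|\omega\|_\infty+\sup_{x\ne y}\frac{|\omega(x)-\omega(y)|}{m(|x-y|)}<\infty ,$$
and let $\mathcal C^m_0$ be the closure of its smooth elements. *Generic* means belonging to a dense $G_\delta$ set.

**THEOREM 3.** *Let $m$ be a modulus.*

*(a) Suppose $\int_0^1m(r)\,dr/r<\infty$. For each $\omega_0\in\mathcal C^m$ and $T>0$, the flow is the unique minimizer of $(B)$ on all sufficiently short subintervals of $[0,T]$.*

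*(b) Suppose $\int_0^1m(r)\,dr/r=\infty$. For generic $\omega_0\in\mathcal C^m_0$, the following hold on every interval $[t_1,t_2]$ with $0\le t_1<t_2$:*

- *the flow is not a strong local minimum of $(B)$;*
- *extended to $\mathbb T^d$, $d\ge3$, by the identity in the other variables, it is not a weak local minimum of $(A)$.*

*(c) For a generic divergence-free, mean-zero $u_0\in C^1\cap H^2(\mathbb T^2)$, both conclusions of (b) hold on every interval $[0,T]$.*

Put $\ell(r)=\log(10+1/r)$ and $m_*=1/\ell$. This is a modulus, and it fails Dini's condition.

**THEOREM 4.** *There is an absolute constant $c>0$ with the following property. If $\omega_0\in\mathcal C^{m_*}$ and $T\|\omega_0\|_{m_*}\le c$, then the flow is the unique minimizer of the planar problem $(A)$ on $[0,T]$.*

**REMARKS.** The class $\mathcal C^{m_*}$ is preserved by the evolution, because the flow and its inverse are Hölder continuous. Theorems 3 and 4 therefore give, for generic $\omega_0\in\mathcal C_0^{m_*}$,
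$$\inf(B)<\min(A)=\mathcal A(\Phi)$$
on every sufficiently short subinterval of a given bounded time interval. By Theorem 2, such a solution is not uniformly Lipschitz on any time interval. So Theorem 4 does concern non-Lipschitz extremals.

Part (a) of Theorem 3 can also be obtained from Brenier's argument and the Besov estimates of [18], [23]. The new assertion is that Dini's condition cannot be weakened. Part (c) places the failure at the endpoint of the Ebin–Marsden range. The equations are known to be ill-posed in $H^2$ and in $C^1$ [5], [12], [14], but roughness alone does not destroy minimality. For instance, any shear flow has constant pressure.

We do not determine the exact threshold for the planar problem $(A)$. In particular, we do not know whether $m_*$ is optimal in Theorem 4.

## 3. Proof of the results

### 3.1. Proof of Theorem 1

The identity we derive is a nonsmooth form of the Poincaré–Cartan integral invariant. For fluids it corresponds to Weber's transformation.

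Averaging $(H)3$ over $t$ and using dominated convergence shows that $P_0$ is continuous. Hence so is $P(t,a)=P_0(a)+\int_0^tL_x\,ds$. Using a countable dense set of labels, we see that for a.e. $t$ the equality $P(t,a)=L_v(t,\Phi_ta,u(t,\Phi_ta))$ holds for all $a$. Set
$$S(t,a)=\int_0^tL\big(s,\Phi_sa,u(s,\Phi_sa)\big)\,ds .$$
The difference $\Phi_sb-\Phi_sa$ and its time derivative are $O(|b-a|)$. Thus $S$ is Lipschitz in $a$, uniformly in $t$. Dominated convergence and an integration by parts give
$$S(t,b)-S(t,a)=P(t,a)\cdot(\Phi_tb-\Phi_ta)-P_0(a)\cdot(b-a)+o(|b-a|) \tag{3.1}$$
as $b\to a$, uniformly in $t$.

Given $\gamma$, put $w=\dot\gamma-u(t,\gamma)$ and $\eta(t)=\Phi_t^{-1}\gamma(t)$. The curve $\eta$ is closed. For $s<t$, Gronwall's lemma gives $|\gamma(t)-\Phi_t\eta(s)|\le e^{k(t-s)}\int_s^t|w|$. So $\eta$ is absolutely continuous, with $|\dot\eta|\le\Lambda|w|$ a.e. Consequently $V(t)=S(t,\eta(t))$ is absolutely continuous.

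The integrand of $S$ and the field $u(s,\Phi_s\cdot)$ are integrable functions of $s$ with values in $C(D)$. Almost every $t$ is a Lebesgue point of both, and a point of differentiability of $\gamma$ and $\eta$. At such a point, apply (3.1) at time $t+h$ to the labels $\eta(t)$ and $\eta(t+h)$. This gives
$$\dot V=L(t,\gamma,u)+L_v(t,\gamma,u)\cdot w-P_0(\eta)\cdot\dot\eta .$$
The equivalent integrand $L-\dot V$ is therefore $E+P_0(\eta)\cdot\dot\eta$, and
$$J(\gamma)-J(\Phi_\cdot a)=\int_0^TE(t,\gamma,\dot\gamma)\,dt+\oint_\eta P_0\cdot dx . \tag{3.2}$$
Since $\operatorname{length}(\eta)^2\le\int\Lambda^2\int|w|^2$, the theorem follows. ∎

We now verify (2.1). Parametrize a closed curve in $\mathbb R^d$ by arclength on $[0,l]$. The first bound follows by subtracting $P(\eta(0))$ and using $|\eta(s)-\eta(0)|\le\min(s,l-s)$.

In a convex domain, span the curve by the cone over its centroid $\bar\eta$. By Wirtinger's inequality this cone has area at most $\frac12\int|\eta-\bar\eta|\,ds\le l^2/4\pi$. Stokes' theorem and smooth approximation give the second bound.

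On the torus, contractible curves lift to closed curves, and all other closed curves have $l\ge1$. This gives the third bound.

### 3.2. Proof of Theorem 2

The pressure satisfies $-\Delta p=\operatorname{tr}((\nabla u)^2)$. If there is a boundary, its Neumann datum is a quadratic expression in $u$ with smooth coefficients. Hence $p\in L^\infty_tW^{2,q}_x$ for every finite $q$, and $u$ is Lipschitz in $(t,x)$. After extending $p$ to $\mathbb R^d$, the integrand $L=\frac12|v|^2-p$ satisfies $(H)1$, and it satisfies $(H)4$ with $\beta=1$.

Let $X$ be an interior particle path, and mollify (1.1) in space. Since $u$ is Lipschitz,
$$\frac d{dt}u_\varepsilon(t,X)=-\nabla p_\varepsilon(t,X)+O(\varepsilon).$$
In the limit we obtain $(H)3$ with $P_0=u_0$. It extends to boundary particles by continuity.

Now integrate the inequality of Theorem 1 against a generalized flow $\Pi$ of finite action. The pressure terms cancel because all time marginals are uniform. Thus
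$$\mathcal A(\Pi)-\mathcal A(\Phi)\ge\Big(\frac12-\kappa(u_0)\int_0^T\Lambda^2\Big)\int\!\!\int_0^T|\dot\gamma-u(t,\gamma)|^2\,dt\,d\Pi .$$
This proves minimality and uniqueness.

If $\operatorname{Lip}u(t)\le k$, then $\Lambda(t)\le e^{kt}$. On a domain, (2.1) bounds the left side of (2.2) by $(e^{2kT}-1)/4$, which is less than $1$ when $kT\le3/4$. The torus case follows in the same way. ∎

### 3.3. Proof of Theorem 3

Write $x^\perp=(-x_2,x_1)$ and $x\wedge y=x^\perp\cdot y$. The velocity of a mean-zero vorticity $\theta$ is $v=K_{\mathbb T}*\theta$. Near the origin, $K_{\mathbb T}$ differs from $K(x)=x^\perp/(2\pi|x|^2)$ by a smooth function. We use the standard potential estimates [17], among them
$$\|\nabla v\|_\infty\le C\|\theta\|_\infty+C\int_0^1\ \sup_{|x-y|\le\rho}|\theta(x)-\theta(y)|\ \frac{d\rho}\rho . \tag{3.3}$$
We also use Yudovich's stability theorem: if the initial vorticities converge uniformly, so do the velocities on bounded time intervals.

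For (a) we recall the known Lipschitz bound (see [15]). Take smooth data and let $\lambda(t)=\int_0^t\|\nabla u\|_\infty$. The oscillation of $\omega(t)$ at scale $\rho$ is at most $C\min\{1,m(e^\lambda\rho)\}$. By (3.3), $\dot\lambda\le C(1+\lambda)$, where $C$ depends only on $m$ and on a bound for $\|\omega_0\|_m$. The resulting estimate passes to all of $\mathcal C^m$ by mollification, and Theorem 2 applies.

We turn to (b) and (c).

**Step 1: the second variation.** Put $D_t=\partial_t+u\cdot\nabla$. For a smooth field $\xi(t,x)$ supported in $t_1<t<t_2$, not necessarily divergence-free, let
$$Q_u(\xi)=\iint\big(|D_t\xi|^2-\nabla^2p(\xi,\xi)\big)\,dx\,dt .$$
Moving the derivatives off $p$ shows that $Q_u(\xi)$ is continuous in $u$ under uniform convergence.

Suppose first that $\operatorname{div}\xi=0$, in any dimension. Let $\Xi^s_t$ be the time-$s$ flow of $\xi(t,\cdot)$, so that $\Xi^s=x+s\xi+\frac{s^2}2\xi\cdot\nabla\xi+O(s^3)$ in $C^1$. Equation (1.1) says that $\iint u\cdot D_t\phi=\iint\nabla p\cdot\phi$ for test fields $\phi$. Hence
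$$\mathcal A(\Xi^s\circ\Phi)=\tfrac12\iint|D_t\Xi^s|^2=\mathcal A(\Phi)+\tfrac{s^2}2Q_u(\xi)+O(s^3).$$

Now let $\xi$ be any planar field with $Q_u(\xi)<0$. On $\mathbb T^d$, $d\ge3$, the field
$$\hat\xi=\Big(\xi\cos2\pi Nx_3,\ -\frac{\operatorname{div}\xi}{2\pi N}\sin2\pi Nx_3,\ 0,\dots,0\Big)$$
is divergence-free, and $Q_u(\hat\xi)=\frac12Q_u(\xi)+O(N^{-2})$. For a large integer $N$, it generates arbitrarily small smooth perturbations that lower the action of the extended flow.

Project the perturbed particle paths onto $\mathbb T^2$. Their law is a planar generalized flow in an arbitrarily thin tube, and projection does not increase the action. Both conclusions of (b) therefore follow once $Q_u(\xi)<0$ for some planar $\xi$.

**Step 2: reduction to one particle.** Let $u$ be smooth, let $X(t)=\Phi_t(a)$, and put $A[u](t)=\nabla u(t,X(t))$. Along $X$ we have $\nabla^2p=-\dot A-A^2$. For $z\in C_c^\infty((t_1,t_2);\mathbb R^2)$, an integration by parts gives
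$$\int\big(|\dot z|^2-\nabla^2p(t,X)(z,z)\big)dt=\int(\dot z-Az)\cdot(\dot z-A^Tz)\,dt=:\mathcal I_A(z).$$
If this is negative, it is also negative along neighboring particles. Then $Q_u(\xi)<0$ for $\xi=\chi(\Phi_t^{-1}x)z(t)$, where $\chi$ is a bump function supported close to $a$. Note that $\mathcal I_A(z)$ is continuous in $A$ for the uniform norm.

**Step 3: paths of matrices.** Fix a nonzero smooth solution $\bar u$ and a time interval. Translate time so that the interval starts at $0$, and normalize all flows at that time. The original initial time becomes some $t_0\le0$.

There is a point $a$ at which both the vorticity $\varpi$ and the symmetric part of $\nabla\bar u(0,a)$ are nonzero. Otherwise $\bar u(0)$ would be an infinitesimal rigid motion on each component of the set where its vorticity is nonzero. By continuity the vorticity would then be constant on $\mathbb T^2$, and hence zero.

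For a continuous path $A$ of traceless matrices, let $M_A$ solve $\dot M=AM$, $M(0)=\mathrm{Id}$. Put $\bar A=A[\bar u]$. Choose oriented orthonormal coordinates with $e_2\cdot\bar A(0)e_2>0$. Then choose $[0,\tau]$ inside the given interval so that $\frac d{dt}|M_{\bar A}e_2|>0$ on it. Define
$$\mathcal X=\{A\in C([0,\tau];\mathbb R^{2\times2}):\ A-\bar A\text{ is symmetric and traceless, and }A(0)=\bar A(0)\},$$
$$\mathcal O=\{A\in\mathcal X:\ \tfrac d{dt}|M_Ae_2|>0\text{ on }[0,\tau]\}.$$

Write $M_A=O_\vartheta\begin{pmatrix}e^{-b}&0\\ \nu e^{b}&e^{b}\end{pmatrix}$, where $O_\vartheta$ is a rotation and $\vartheta,b,\nu$ vanish at $t=0$. A computation gives
$$A_{21}-A_{12}=2\dot\vartheta+e^{2b}\dot\nu .$$
On $\mathcal X$ the left side equals $\varpi$, so $(b,\nu)$ determines $\vartheta$. Thus $\mathcal X$ is homeomorphic to the set of $C^1$ pairs $(b,\nu)$ that have the same value and derivative at $0$ as the pair $(\bar b,\bar\nu)$ of $\bar A$. The subset $\mathcal O$ corresponds to the convex condition $\dot b>0$. Hence $\mathcal O$ is open and connected.

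For smooth solutions $u,u'$ put
$$\operatorname{dist}(u,u')=\|\omega(t_0)-\omega'(t_0)\|_m+\|u(0)-u'(0)\|_{C^1}+\|u(0)-u'(0)\|_{H^2}.$$
The following result is proved in the Appendix.

**PROPOSITION 1.** *Suppose $m$ fails Dini's condition. For every $A\in\mathcal O$ there are smooth solutions $u^n$ with $\operatorname{dist}(u^n,\bar u)\to0$ and $A[u^n]\to A$ uniformly on $[0,\tau]$.*

**Step 4: a path that violates Jacobi's condition.** For $A\in\mathcal X$ we have $(A-A^T)z=\varpi z^\perp$. With $z=M_Ay$ it follows that
$$\mathcal I_A(z)=\int\big(e^{-2b}\dot y_1^2+e^{2b}(\nu\dot y_1+\dot y_2)^2+\varpi\,y\wedge\dot y\big)\,dt .$$
Fix a nonzero $\phi\in C_c^\infty(0,\tau)$ and let $N>0$. Take $b=\bar b$. Take a smooth $\nu$ that equals $\bar\nu$ near $0$ and equals $-N\varpi t$ on the support of $\phi$. This pair defines a smooth $A\in\mathcal O$.

For $y=(\dot\phi,\ N\varpi(t\dot\phi-\phi))$ the middle term vanishes, and
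$$\mathcal I_A(z)=\int e^{-2\bar b}\ddot\phi^2\,dt-N\varpi^2\int\dot\phi^2\,dt .$$
Fix $N$ so large that this is negative. By Proposition 1 and Step 2, there are smooth solutions arbitrarily close to $\bar u$ for which $Q_u$ takes a negative value on the given interval.

**Step 5: category.** Return to the original time variable. For rational $0\le t_1<t_2$, consider the data for which $Q_u(\xi)<0$ for some $\xi$ supported in $t_1<t<t_2$. This set is open in $\mathcal C^m_0$ by Step 1 and Yudovich's stability theorem. It is dense by Step 4. Baire's theorem gives (b).

When $t_1=0$, the same steps with $m=m_*$ show that the corresponding set of velocities is open and dense in $C^1\cap H^2$. This gives (c). ∎

Negative directions for three-dimensional flows have been found from an equation along one particle by Preston [20]. For other category arguments for the planar Euler equations, see [1], [16].

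### 3.4. Proof of Theorem 4

After rescaling time we may assume $\|\omega_0\|_{m_*}\le1$ and $T\le c$. Constants $C$ are absolute, and $c$ will be decreased finitely many times. We lift all maps to the plane, starting from the identity at $t=0$.

**Step 1: reductions.** The velocity of $\Psi=\Xi\circ\Phi$ is $v=(\partial_t\Xi+\nabla\Xi\,u)\circ\Xi^{-1}$. Its mean is $\dot\zeta$, where $\zeta(t)=\int_{\mathbb T^2}(\Xi_tx-x)\,dx$. The lift of $\Xi_T$ is the translation by $\zeta(T)\in\mathbb Z^2$.

Replacing $\Xi_t$ by $\Xi_t-\zeta(t)$ gives a competitor whose action is smaller by $\frac12\int|\dot\zeta|^2$. So it suffices to prove, when $\zeta=0$, that
$$\mathcal A(\Psi)-\mathcal A(\Phi)\ge\frac14\int_0^T\|w\|_2^2\,dt,\qquad w=v-u. \tag{3.4}$$
For fixed $\Xi$, both sides are continuous in $u$. Mollifying $\omega_0$ does not increase its norm, so we may assume that $u$ is smooth.

The left side of (3.4) equals $\frac12\int\|w\|_2^2+F$, where $F=\iint u\cdot w$. Put $W=\int_0^T\|w\|_2\,dt$. Since $W^2\le T\int\|w\|_2^2$, it remains to show that
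$$|F|\le CW^2. \tag{3.5}$$

**Step 2: moduli of continuity.** The velocity is log-Lipschitz, so for small $c$ the maps $\Phi_{s,t}$ are uniformly $\frac12$-Hölder. Therefore $\|\omega(t)\|_{m_*}\le C$.

Let $u_r$ be a radial mollification of $u$ at a small scale $r$. By (3.3), $\|\nabla u_r\|_\infty\le C\log\ell(r)$. Also $\|u-u_r\|_\infty\le Cr$, because $K_{\mathbb T}$ is harmonic away from the origin and so is changed by mollification only within distance $r$ of it. Hence
$$|u(t,x)-u(t,y)|\le Cr\log\ell(r),\qquad r=|x-y|. \tag{3.6}$$

The right side of (3.6) increases with $r$, while $\ell$ decreases. Gronwall's lemma therefore gives the following. Let $Y$ be a particle path and $\gamma$ an arc, and suppose that $|\gamma(s)-Y(s)|$ plus the integral of $|\dot\gamma-u(\cdot,\gamma)|$ between $s$ and $t$ is at most $\delta$. Then
$$|\gamma(t)-Y(t)|\le\delta\,\ell(\delta)^{CT}. \tag{3.7}$$

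Define
$$\eta_t=\Phi_t^{-1}\circ\Psi_t,\qquad \delta_a(s,t)=\int_s^t|w(\sigma,\Psi_\sigma a)|\,d\sigma,\qquad \delta_a=\delta_a(0,T).$$
Minkowski's inequality gives $\int\delta_a^2\,da\le W^2$. Let $R(r)=r\,\ell(r)^{1/4}$. This function is increasing, and $m_*(R(r))\le Cm_*(r)$. For small $c$, one application of (3.7) gives the first bound below and two applications give the second:
$$|\Psi_ta-\Phi_ta|\le R(\delta_a),\qquad|\eta_ta-\eta_sa|\le R(\delta_a(s,t)). \tag{3.8}$$

**Step 3: an identity for $F$.** Write $w=\nabla^\perp h_t$, with $h_t$ periodic and of mean zero. The maps $\eta_t$ form a loop generated by $\nabla^\perp H_t$, where $H_t=h_t\circ\Phi_t$. Each curve $t\mapsto\eta_ta$ is closed in the plane. Since vorticity is transported,
$$F=-\iint\omega h=-\iint\omega_0H=\iint u_0\cdot\nabla^\perp H=\int_{\mathbb T^2}\Big(\oint_{\eta_\cdot a}u_0\cdot dx\Big)da. \tag{3.9}$$

Let $\operatorname{Ar}(a)=\frac12\int_0^T\eta_ta\wedge\partial_t\eta_ta\,dt$ be the signed area of this curve. Differentiating in $a$ gives
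$$\partial_i\operatorname{Ar}=\int_0^T\partial_i\eta\wedge\partial_t\eta\,dt=\partial_i\int_0^TH_t(\eta_ta)\,dt .$$
So $\operatorname{Ar}(a)-\int_0^Th_t(\Psi_ta)\,dt$ is constant. This is the familiar constancy of the symplectic action along a Hamiltonian loop (see [19]), and it is here that we use the smoothness of the competitor in an essential way.

Multiply by $\omega_0$, which has mean zero, and integrate. Adding the second and last expressions for $F$ in (3.9), we obtain
$$2F=\int_{\mathbb T^2}e(a)\,da+\int_0^TG_t(h_t)\,dt, \tag{3.10}$$
where
$$e(a)=\oint_{\eta_\cdot a}u_0\cdot dx-\omega_0(a)\operatorname{Ar}(a),\qquad G_t(h)=\int\omega_0(a)\big[h(\Psi_ta)-h(\Phi_ta)\big]\,da .$$

**Step 4: the bound $|e(a)|\le C\delta_a^2$.** The number $e(a)$ is the integral over $\eta_\cdot a$ of a 1-form whose differential is $(\omega_0-\omega_0(a))\,dx_1\wedge dx_2$. By (3.8), the curve lies in a disc on which $|\omega_0-\omega_0(a)|\le C/\ell(\delta_a)$.

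Take nested partitions of $[0,T]$ into $2^j$ intervals, on each of which $\delta_a(\cdot,\cdot)=2^{-j}\delta_a$, and inscribe the corresponding polygons. The first polygon is a point, and the line integrals converge to $e(a)$. Consecutive polygons differ by $2^j$ triangles with sides at most $R(2^{-j}\delta_a)$. By Stokes' theorem and the inequality $\ell(2^{-j}r)\le\ell(r)+j$,
$$|e(a)|\le\frac C{\ell(\delta_a)}\sum_{j\ge0}2^jR(2^{-j}\delta_a)^2\le C\delta_a^2 .$$

**Step 5: transport of a mollified function.** Let $h$ have mean zero and $\|\nabla h\|_2=1$. Let $h^\varepsilon$ be its mollification at scale $\varepsilon\le1$. We claim that
$$\|\nabla(h^\varepsilon\circ\Phi_{s,t})\|_2^2\le C\ell(\varepsilon). \tag{3.11}$$

Gronwall's and Jensen's inequalities, combined as in [3], bound the left side by $\int|\nabla h^\varepsilon|^2Z$, where
$$Z(x)=\frac1T\int_0^T\exp\big(2T|\nabla u|(\sigma,\Phi_{t,\sigma}x)\big)\,d\sigma .$$
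Since $|\nabla h^\varepsilon|^2\le(|\nabla h|^2)^\varepsilon$, it is enough to bound the averages of $Z$ on discs $B$ of radius $\varepsilon$.

By (3.7), $\Phi_{t,\sigma}B$ lies in a disc $B'$ of radius $\varepsilon\,\ell(\varepsilon)^{CT}$. By (3.6) and the divergence theorem, the average of $\nabla u(\sigma)$ on $B'$ has norm at most $C\log\ell(\varepsilon)$. Moreover $\|\nabla u\|_{BMO}\le C\|\omega\|_\infty\le C$. For small $c$, the John–Nirenberg inequality gives
$$\varepsilon^{-2}\int_{B'}e^{2T|\nabla u|}\le C\ell(\varepsilon)^{CT}\le C\ell(\varepsilon).$$
This proves (3.11).

**Step 6: the bound $|G_t(h)|\le CW$ for such $h$.** Put $\varepsilon_j=\exp(-2^j)$. Decompose $h=\sum_{j\ge0}g^j$, where $g^0=h^{\varepsilon_0}$ and $g^j=h^{\varepsilon_j}-h^{\varepsilon_{j-1}}$. Fix $j$ and let $g_s=g^j\circ\Phi_{s,t}$. Then
$$\|g_s\|_2\le C\varepsilon_j^{1/2},\qquad\|\nabla g_s\|_2\le C2^{j/2},\qquad\frac d{ds}g_s(\Psi_sa)=(w\cdot\nabla g_s)(\Psi_sa).$$

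Let $\tilde\omega$ be the spatial mollification of $\omega$ at scale $\rho=\varepsilon_j^{1/8}$. Then $|\tilde\omega-\omega|\le C2^{-j}$. Since $\partial_s\omega=-\operatorname{div}(u\omega)$, we also have $|\nabla\tilde\omega|+|\partial_s\tilde\omega|\le C/\rho$. With $q(s,a)=\omega_0(a)-\tilde\omega(s,\Psi_sa)$,
$$G_t(g^j)=\int_0^t\!\!\int\tilde\omega\,w\cdot\nabla g_s\,dx\,ds+\int\!\!\int_0^tq\,\frac d{ds}g_s(\Psi_sa)\,ds\,da .$$
An integration by parts in $x$ bounds the first term by $C\rho^{-1}\varepsilon_j^{1/2}W$. In the second term we split the labels into two sets.

- If $\delta_a\le\rho$, then $|q|\le C2^{-j}$, by (3.8) and the equality $\omega_0(a)=\omega(s,\Phi_sa)$. These labels contribute at most $C2^{-j/2}W$.
- The labels with $\delta_a>\rho$ have measure at most $W^2/\rho^2$. For them we integrate by parts in $s$, using $|q|\le C$ and $|\partial_sq|\le C\rho^{-1}(1+|w(s,\Psi_sa)|)$. By Cauchy–Schwarz they contribute at most $C\rho^{-2}\varepsilon_j^{1/2}W$.

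Thus $|G_t(g^j)|\le C(2^{-j/2}+\varepsilon_j^{1/4})W$. These bounds are summable, and $G_t$ is continuous on $L^2$.

By homogeneity, $|G_t(h_t)|\le CW\|w(t)\|_2$. Together with Step 4 and (3.10), this proves (3.5). ∎

## 4. Appendix

Here we prove Proposition 1, in the notation of §3.3. Vorticity placed on nested annuli is the device by which Bourgain and Li [5] and Elgindi and Jeong [12] produce large deformations. An effective evolution in the logarithm of the scale appears in [13]. We use the angular profile of the vorticity as a control for such an evolution.

A *profile* is a function $f=\Delta\psi$ with $\psi\in C_c^\infty(\{1<|y|<2\})$. For a continuous traceless path $A$, put
$$\mathcal B_f(A)(t)=\int\nabla K(M_A(t)y)\,f(y)\,dy .$$
The map $\mathcal B_f$ is Lipschitz on bounded sets for the uniform norm. Away from the origin $\nabla K$ is symmetric, traceless and harmonic. So $\mathcal B_f(A)$ is symmetric and traceless, and it vanishes at $t=0$. In other words, $\mathcal B_f$ is tangent to $\mathcal X$.

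**LEMMA 1.** *Suppose $m$ fails Dini's condition. Let $u$ be a smooth solution, and let $\mathsf A(s)$, $0\le s\le\sigma$, solve*
$$\frac{d\mathsf A}{ds}=\mathcal B_f(\mathsf A),\qquad\mathsf A(0)=A[u].$$
*Then there are smooth solutions $u^n$ with $\operatorname{dist}(u^n,u)\to0$ and $A[u^n]\to\mathsf A(\sigma)$ uniformly.*

**PROOF.** Constants may depend on $u,f,m,\sigma,t_0,\tau$, but not on $n$.

Let $r_j=2^{-j}$, so that $\sum m(r_j)=\infty$. For large $n$, choose finitely many numbers $\delta_j\in[0,m(r_j)/n]$, $n\le j\le n'$, with sum $\sigma$. Define $u^n$ by
$$\omega^n(0,x)=\omega(0,x)+\sum_j\delta_jf\big((x-a)/r_j\big).$$

*Size of the perturbation.* The velocity changes by $\sum\delta_jr_j(\nabla^\perp\psi)((x-a)/r_j)$, and these terms have disjoint supports. The $C^1$ norm of the sum is $O(1/n)$. Its squared $H^2$ norm is $O(\sum\delta_j^2)=O(1/n)$.

By concavity, $m(r_j)\min(1,\rho/r_j)\le m(\rho)$. At most two terms contribute to the difference of the added vorticity at two points. So the added vorticity has $\mathcal C^m$ norm $O(1/n)$.

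*A uniform Lipschitz bound.* Write $\omega^n=\theta_0+\sum\theta_j$, where each summand of the initial value is transported by $u^n$. Let $v_0,v_j$ be the corresponding velocities.

Suppose that a mean-zero $\theta$ satisfies $|\theta|\le\delta$ and $\operatorname{Lip}\theta\le\delta\Gamma/r$, and has support of area at most $16r^2$, where $r\le1$ and $\Gamma\ge4$. Its velocity then satisfies
$$\|v\|_\infty\le C\delta r,\qquad\|\nabla v\|_\infty\le C\delta\log\Gamma,\qquad[\nabla v]_{C^{1/2}}\le C\delta(\Gamma/r)^{1/2}. \tag{4.1}$$
The first bound follows from $|K_{\mathbb T}(x)|\le C/|x|$. For the second, split the singular integral at radius $r/\Gamma$, and use the Lipschitz bound inside and the area bound outside. The third is Schauder's estimate.

Let $\lambda(t)=|\int_0^t\|\nabla u^n\|_\infty|$. Apply (4.1) to every summand with $\Gamma=Ce^\lambda$, taking $r=1$ for $\theta_0$. Since $\sum\delta_j=\sigma$, we get $\|\nabla u^n\|_\infty\le C(1+\lambda)$. So the flows are uniformly bi-Lipschitz on $[t_0,\tau]$, and (4.1) holds there with $\Gamma\le C$.

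The equation $(\partial_t+u^n\cdot\nabla)(\omega^n-\omega)=(u-u^n)\cdot\nabla\omega$ and Gronwall's lemma show that $\omega^n\to\omega$ uniformly. Hence $\theta_0\to\omega$ uniformly, with bounded Lipschitz constants. This convergence therefore also holds in $C^{1/2}$. It holds in $\mathcal C^m$ as well, because a non-Dini modulus satisfies $m(r)/r\to\infty$ as $r\to0$.

Composition with a uniformly Lipschitz map increases the $\mathcal C^m$ norm by at most a bounded factor. So $\|\sum_j\theta_j(t_0)\|_m\to0$, and we conclude that $\operatorname{dist}(u^n,u)\to0$.

*Passing from one scale to the next.* Let $\Phi^n$ be the flow of $u^n$ and $X=\Phi^n_t(a)$. Put
$$A_i(t)=\nabla v_0(t,X)+\sum_{n\le j<i}\nabla v_j(t,X),\qquad n\le i\le n'+1 .$$
These paths are uniformly bounded. The first tends to $A[u]$, and the last equals $A[u^n]$.

For $1\le|y|\le2$, let $z(t)=(\Phi^n_t(a+r_iy)-X(t))/r_i$. Then $C^{-1}\le|z|\le C$. Linearize $v_0$ and the $v_j$ with $j<i$ at $X$, and use the supremum bound in (4.1) for the others. This gives
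$$|\dot z-A_iz|\le Cr_i^{1/2}+C\sum_{j<i}\delta_j(r_i/r_j)^{1/2}+C\sum_{j\ge i}\delta_j\,r_j/r_i\le C/n .$$
Thus $z=M_{A_i}y+O(1/n)$.

The flow preserves area, and $\nabla K$ is even and homogeneous of degree $-2$. Therefore
$$A_{i+1}-A_i=\delta_i\int r_i^2\,\nabla K_{\mathbb T}(-r_iz)\,f(y)\,dy=\delta_i\big(\mathcal B_f(A_i)+O(1/n)\big).$$
This is Euler's polygonal scheme for $\mathsf A$, with steps $\delta_i\le C/n$ of total length $\sigma$. The discrete Gronwall lemma gives
$$\max_i\Big\|A_i-\mathsf A\Big(\sum_{j<i}\delta_j\Big)\Big\|_\infty\to0, \tag{4.2}$$
which proves the lemma. ∎

**LEMMA 2.** *Let $A\in\mathcal O$. As $f$ ranges over all profiles, the paths $\mathcal B_f(A)$ are dense among the continuous symmetric traceless paths that vanish at $0$.*

**PROOF.** Identify $\mathbb R^2$ with $\mathbb C$. Then $\nabla K(x)=\iota(x^{-2})$ for a real-linear isomorphism $\iota$ from $\mathbb C$ onto the symmetric traceless matrices. Write
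$$M_A(t)y=\alpha(t)\big(y+\mu(t)\bar y\big),\qquad|\alpha|^2(1-|\mu|^2)=1,\qquad\mu(0)=0 .$$
The number $|M_Ae_2|$ is determined by $\mu$ and is strictly increasing in $t$. Hence $\mu$ parametrizes a simple arc in the unit disc.

We have $\mathcal B_f(A)=\iota(\alpha^{-2}F_f(\mu))$, where, with $y=\rho e^{i\varphi}$,
$$F_f(\mu)=\int\frac{\Delta\psi\,dy}{(y+\mu\bar y)^2}=24\mu\int\frac{\psi\,dy}{(y+\mu\bar y)^4}=24\sum_{j\ge0}(-1)^j\binom{j+3}3\mu^{j+1}\int\psi\,\rho^{-4}e^{-i(2j+4)\varphi}\,dy .$$
Take $\psi=\chi(\rho)\operatorname{Re}\sum_jc_je^{i(2j+4)\varphi}$, where the sum is finite and $\chi\ge0$ is a bump function on $(1,2)$. In this way $F_f$ can be made any complex polynomial that vanishes at $0$.

Mergelyan's theorem [21, Theorem 20.5] implies that polynomials are uniformly dense in the continuous complex functions on a simple arc. Subtracting the constant term, we can approximate any such function that vanishes at $\mu(0)=0$. The lemma follows. ∎

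**PROOF OF PROPOSITION 1.** Let $\mathcal R$ be the set of $A\in\mathcal X$ for which the conclusion holds. It is closed and contains $\bar A$. By Lemma 1, continuous dependence on initial values and a diagonal argument, an integral curve of $\mathcal B_f$ that starts in $\mathcal R$ stays there for small $s\ge0$.

Since $\mathcal O$ is connected, it suffices to show that $\mathcal R\cap\mathcal O$ is open. Let $A^0\in\mathcal R$, and suppose that the ball of radius $3\rho$ about $A^0$ lies in $\mathcal O$. Let $A^*\in\mathcal X$ satisfy $\|A^*-A^0\|<\rho$, and put $g(A)=\|A-A^*\|$.

Ekeland's principle [11], applied on the complete space $\mathcal R$, provides $A\in\mathcal R$ such that
$$g(A)\le g(A^0),\qquad g(A')\ge g(A)-\tfrac12\|A'-A\|\quad\text{for all }A'\in\mathcal R .$$
In particular $A\in\mathcal O$.

Suppose $g(A)>0$. By Lemma 2 there is a profile $f$ with $\|\mathcal B_f(A)-(A^*-A)\|\le g(A)/4$. The integral curve $\mathsf A(s)\in\mathcal R$ starting at $A$ satisfies
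$$g(\mathsf A(s))\le(1-\tfrac34s)\,g(A)+o(s),\qquad\|\mathsf A(s)-A\|\le\tfrac54s\,g(A)+o(s).$$
Since $\frac34>\frac58$, this contradicts the choice of $A$. Hence $A^*=A\in\mathcal R$. ∎

## 5. Examples

**5.1. The constant in (2.2) is optimal.** We use the example by which Brenier [6] showed that Theorem B is sharp. Let $u=x^\perp$ in the unit disc. Then $\Lambda=1$ and $\kappa(u_0)=1/(2\pi)$, the supremum being attained by circles. So (2.2) reads $T<\pi$. At $T=\pi$, the opposite rotation has the same endpoints and the same action. For $\pi<T<2\pi$, uniform rotation in the opposite direction to the same endpoint has smaller action.

**5.2. Theorem 2 is not a consequence of a bound on the pressure Hessian.** We construct smooth solutions on $[0,\tau]\times\mathbb T^2$ that have a common Lipschitz bound, but for which the largest eigenvalue of $\nabla^2p$ is unbounded.

In the proof of Lemma 1, let $x$ be at distance $r$ from $X(t)$. If $r_j\ge r$, then (4.1) gives $|\nabla v_j(x)-\nabla v_j(X)|\le C\delta_j(r/r_j)^{1/2}$. If $r_j<r$, then $|\nabla v_j(x)|\le C\delta_j(r_j/r)^2$, because $\theta_j$ is supported within distance $Cr_j$ of $X$. So, up to a uniformly small error, $\nabla u^n(t,x)$ equals either $\nabla u(t,x)$ or one of the matrices $A_i(t)$. By (4.2), on $[0,\tau]$,
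$$\limsup_n\|\nabla u^n\|_\infty\le\max\Big\{\|\nabla u\|_\infty,\ \max_s\|\mathsf A(s)\|_\infty\Big\}.$$

Choose $\rho$ so that the ball of radius $3\rho$ about $\bar A$ lies in $\mathcal O$, and choose $k>\|\nabla\bar u\|_\infty+3\rho$. Add to the definition of $\mathcal R$ the requirement that $\|\nabla u^n\|_\infty<k$ on $[0,\tau]$. By the last estimate, the argument with Ekeland's principle still applies at $A^0=\bar A$. Hence every $A^*\in\mathcal X$ with $\|A^*-\bar A\|<\rho$ is a limit of paths $A[u^n]$ of such solutions.

Take an $A^*$ that is not Lipschitz in $t$. The derivatives of $A[u^n]$ are then unbounded, and so is $\nabla^2p^n=-\dot A[u^n]-A[u^n]^2$ along the particle. Its trace stays bounded, so its largest eigenvalue is unbounded. Along a subsequence, the time allowed by the condition $\beta T^2<\pi^2$, with $\beta$ bounding $\nabla^2p^n$ on $[0,\tau]$, tends to zero. Theorem 2 gives one positive time of minimality for the whole sequence.
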